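# Parameter Estimation with Short Messages: The Worst-Case Slowdown in Bidirectional Networks Is Three

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how much a network loses at finite times when its agents exchange short summaries in place of raw data. The $n$ agents receive independent signals from finitely many types of finite-valued sensors, which identify a smooth parametric model jointly but need not do so alone. The benchmark is flooding, in which every signal is forwarded to everyone. For bidirectional networks known to the designer, we prove that the worst-case price of short messages is exactly a factor of three in time. Messages of $O(\log nt)$ bits make every agent at least as accurate at time $(3+\epsilon)t$ as it would be under flooding at time $t$. For every $\lambda<3$, there are $c>0$ and networks of maximum degree three on which every protocol with $n^c$-bit messages leaves some agents with a risk at time $\lambda t$ that is at least $n^c$ times their flooding risk at time $t$. This holds even for identical agents estimating the bias of a coin. On strongly connected directed networks, no constant factor suffices.**

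## I. Introduction

Distributed estimation rests on the idea that agents can pass on summaries of their data in place of the data themselves. Rahnama Rad and Tahbaz-Salehi [1] justified this idea in the long run. They showed that agents who average log-beliefs with symmetric weights become as efficient as a centralized estimator. This holds on every connected bidirectional network, even if no agent can identify the parameter alone.

Their theorem fixes the network and lets time grow. In a large network, however, decisions may be due before the messages have mixed. The best an agent could then hope for is to know every signal that has had time to reach it. On a tree, partial sums deliver all of this information. On a network with cycles, summaries overlap, and adding them counts some signals many times. Is this double counting a defect of particular update rules, or does every method of summarizing suffer from it?

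This paper determines the worst-case cost over all protocols. We work with finitely many types of finite-valued sensors and allow the protocol to depend on the network. We obtain three results.

1. On every bidirectional network, logarithmic messages match flooding after a slowdown by a factor of $3+\epsilon$. One protocol does so for all agents and all times, with no loss of accuracy.
2. The constant three cannot be lowered, even if we allow both the message length and the loss in mean squared error to be small powers of $n$.
3. On strongly connected directed networks, even a slowdown by a small power of $n$ can be insufficient.

The first result follows from a short packing argument, and the lower bounds are the main contribution. They apply to arbitrary nonlinear, interactive and randomized protocols with unlimited memory. They hold for a scalar parameter, and they hold although any one agent could be served perfectly with logarithmic messages along a shortest-path tree. The obstruction is that a relay serves many agents, each of whom needs a different part of its data removed.

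Efficiency in the long run has been extended to exponential families by Kar and Moura [2] and to posterior distributions by Wu and Uribe [3]. Finite-time analyses such as [4] bound the error of a given rule through the mixing properties of the network. Carpentiero, Scala, Matta, and Sayed [5] study the limits that network distances place on decentralized decisions. Here propagation delays are built into the benchmark, and we measure the further cost of summarizing.

Double counting is a classical concern in data fusion, where it is removed on trees [6] and treated conservatively on general networks [7]. Closest to our lower bounds are Eyster and Rabin [8] and Dasaratha and He [9], who study how common predecessors confound the actions of Bayesian agents. Our construction starts from that effect. In their models, each agent reports an action determined by its belief. We must also defeat a designer who knows every overlap and may use any code. Duplicate-insensitive sketches [10] are subject to lower bounds such as [11], but there the overlapping sets are private inputs, whereas here they are known in advance. Fisher information bounds for quantized samples [12] concern a single fusion center, which in our setting would lose nothing.

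We also borrow several tools. The protocol uses a Vitali-type packing, familiar from sparse network covers [13]. Lemma 2 combines Behrend's sphere argument [14], in the induced-matching form exemplified by [15], with the chain-rule bound of index coding [16]. The cut used in Section V moves with time, in the spirit of [17].

Section II sets up the model, and Section III gives the protocol. Section IV constructs a two-stage graph in which double counting cannot be undone. Section V uses it to prove the lower bounds, and Section VI concludes. All lemmas are proved in the Appendix.

## II. The Model

### A. Agents and Observations

Agents $1,\dots,n$ estimate a parameter $\theta\in\Theta$, where $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. Each agent has one of $q$ sensor types. In period $t=1,2,\dots$, an agent $i$ of type $y$ observes a signal $s^i_t$ with law $\ell_y(\cdot|\theta)$. Signals are independent across agents and periods. Let $\mathcal I_y(\theta)$ be the Fisher information matrix of type $y$. The list of types stays fixed as $n$ grows and satisfies two conditions.

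*Assumption (A):* Each type has a finite signal set. Each $\ell_y(s|\theta)$ is positive and continuously differentiable in $\theta$ on a neighborhood of $\Theta$.

*Assumption (GI):* The map $\theta\mapsto(\ell_y(\cdot|\theta))_{y\le q}$ is injective on $\Theta$, and $\sum_y\mathcal I_y(\theta)$ is nonsingular on $\Theta$.

As in [1], every type may face a local identification problem. Identical agents correspond to $q=1$. We call a type *uninformative* if its law does not depend on $\theta$.

### B. Network Structure

The agents are the vertices of a strongly connected directed graph. The network is *bidirectional* if every edge is present in both directions. We write $\operatorname{dist}(j,i)$ for the length of a shortest path from $j$ to $i$. Degrees refer to the underlying undirected graph. The *cone* of agent $i$ at time $t$ is the collection of signals

$$\mathcal C_{i,t}=\{s^j_\tau:\ \tau+\operatorname{dist}(j,i)\le t\}.$$

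### C. Protocols and Estimates

All agents know the network and the types, and they share a random seed independent of the signals. An agent's *history* consists of the seed, its own signals and the messages it has received. In period $t$, every edge carries a message that is an arbitrary function of the sender's history at time $t-1$. A *protocol* specifies these functions. A message has $B$ bits if it takes at most $2^B$ values.

Given a protocol, the risk of agent $i$ at time $t$ is

$$R_i(t)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\|\hat\theta-\theta\|^2,$$

where $\hat\theta$ ranges over randomized functions of its history at time $t$. Noninteger times are rounded down. The *flooding risk* $R_i^*(t)$ is defined in the same way, with $\hat\theta$ a randomized function of $\mathcal C_{i,t}$. The cone and the seed determine the history, so $R_i(t)\ge R_i^*(t)$ under every protocol.

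## III. Efficiency After a Threefold Slowdown

An agent does not need the particular signals in its cone. An equally large sample of each type serves it as well. Let $N^y_{i,r}$ be the number of type-$y$ signals in $\mathcal C_{i,r}$. Our first lemma treats a single horizon $r$.

*Lemma 1:* Fix a bidirectional network, a type $y$ and an integer $r\ge1$. There is a protocol that sends at most one histogram per edge and period, under which every agent $i$ holds by time $3r$ the histogram of a nonrandom set of at least $N^y_{i,r}$ distinct type-$y$ signals. No histogram counts more than $nr$ signals.

A bounded number of concurrent copies covers all horizons.

*Theorem 1:* Suppose that Assumption (A) holds, and let $0<\epsilon\le1$. There is a constant $K$, depending only on $\epsilon$ and the signal sets, such that every bidirectional network has a protocol with at most $K\log(2n\tau)$ bits per message in period $\tau$ and

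$$R_i\big((3+\epsilon)t\big)\le R_i^*(t)\qquad\text{for all } i \text{ and } t. \tag{1}$$

In fact, at time $(3+\epsilon)t$, agent $i$ can generate a sample that has the law of $\mathcal C_{i,t}$ under every $\theta$.

*Proof:* Put $\delta=\epsilon/5$. For every type and every $r\in\{\lfloor(1+\delta)^m\rfloor:m\ge0\}$, run the protocol of Lemma 1 with a delay of $\lfloor\delta r\rfloor$ periods. This copy is active in period $\tau$ only if $\tau/4\le r<\tau/\delta$. The number of active copies is therefore bounded in terms of $q$ and $\delta$. Every count they send is at most $n\tau/\delta$, which gives the bound on message length.

Given $t$, some listed $r$ satisfies $t\le r\le(1+\delta)t$. Its copies finish by time $(3+\delta)r\le(3+\epsilon)t$. For each type $y$, agent $i$ arranges the values counted by its histogram in uniformly random order and keeps the first $N^y_{i,t}$. These values are i.i.d. with law $\ell_y(\cdot|\theta)$, independently across types. They thus have the law of the cone, and (1) follows. ∎

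Because the agent reproduces the whole flooding experiment, the same comparison holds for every loss function and every prior. Local identification problems cause no extra delay.

## IV. The Cost of Double Counting

In this section, we construct a graph of polynomial size whose receivers are connected to almost all of the data, yet learn almost nothing about its sum. Entropies are in nats, and $\operatorname{avg}$ denotes a uniform average.

Let $p$ be a prime and $a$ a positive integer with $a\lfloor p^{1/3}\rfloor^2<p$. Put

$$A=\{1,\dots,\lfloor p^{1/3}\rfloor\}^a\subset\mathbb F_p^a,\qquad M=|A|.$$

Let $\mathbb F$ be the field with $p^3$ elements, and fix $\omega\in\mathbb F\setminus\mathbb F_p$. The *module* of dimension $a$ has three parts.

- The *items* are the elements of $U=A\times\mathbb F$.
- The *relays* are the $\mathbb F_p$-affine maps $g:\mathbb F_p^a\to\mathbb F$. Relay $g$ sees the items in $S_g=\{(x,g(x)):x\in A\}$.
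- The *receivers* are the triples $v=(g,\xi,\zeta)$, where $g$ is a relay and $\xi,\zeta:\mathbb F_p^a\to\mathbb F_p$ are affine, possibly constant. The relays of $v$ are $g_\mu=g+\mu(\xi+\omega\zeta)$ for $\mu\in\mathbb F$.

Each item is seen by $p^{3a}$ relays. The *core* of $v$ is $C=\{x\in A:\xi(x)=\zeta(x)=0\}$, and $\operatorname{avg}_v|C|=M/p^2$. If $x\notin C$, each item with first entry $x$ is seen by exactly one of the $g_\mu$. If $x\in C$, all the $g_\mu$ see the same item $(x,g(x))$.

If the relays send sums and the receiver adds them, the core is counted $p^3$ times and dominates the noise. We must show that no code does much better. The first step bounds how strongly a short message can depend on individual items in a random hyperplane.

*Lemma 2:* Let $(X_x)_{x\in A}$ be independent finite-valued random variables, and let $Z$ be a function of them with entropy at most $b$. For $x\in O\subseteq A$, put $\iota(x,O)=I(Z;X_x\,|\,X_{O\setminus\{x\}})$. Then $\iota(x,O)$ is nondecreasing in $O$. If $O_\xi$ denotes the zero set in $A$ of an affine map $\xi:\mathbb F_p^a\to\mathbb F_p$, then

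$$\operatorname{avg}_\xi\sum_{x\in O_\xi}\iota(x,O_\xi)\le b.$$

Now attach to each item $u$ a finite-valued variable $X_u$ and a real function $\psi_u=\psi_u(X_u)$. Put $\Psi=\sum_u\psi_u$, which will later be a score. Each relay $g$ sends a message $Z_g$ with at most $e^b$ values, where

$$b\ge1\qquad\text{and}\qquad M\ge p^{12}b^2. \tag{2}$$

Receiver $v$ obtains $Z_v=(Z_{g_\mu})_{\mu\in\mathbb F}$.

*Lemma 3:* Suppose that (2) holds, that the $X_u$ are independent, and that each $Z_g$ is a function of $X_{S_g}$. If $\mathbb E\psi_u=0$ and $|\psi_u|\le\sigma$ for all $u$, then

$$\operatorname{avg}_v\ \mathbb E\big|\mathbb E[\Psi|Z_v]\big|\le15\,\sigma\sqrt{|U|/p}.$$

The proof shows that a small change in the law of all items has nearly the same effect on $Z_v$ as a change $p^2$ times larger confined to the core. The latter is hard to detect even from the raw data.

The main result of this section is a version of Lemma 3 that allows side information, so that it can be applied repeatedly.

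*Theorem 2:* Suppose that (2) holds and that the $X_u$ are independent given a $\sigma$-field $\mathcal F$. Suppose that each $Z_g$ is determined by $\mathcal F$ and $X_{S_g}$, and that $\mathbb E\psi_u^4\le\sigma^4$ for all $u$. Then

$$\operatorname{avg}_v\ \mathbb E\big(\mathbb E[\Psi|\mathcal F,Z_v]-\mathbb E[\Psi|\mathcal F]\big)^2\le36\,\sigma^2|U|\,p^{-1/6}. \tag{3}$$

*Proof:* Let $\Delta_v$ be the difference in (3). Split each $\psi_u$ according to whether $|\psi_u|\le\sigma p^{1/4}$, and center both parts given $\mathcal F$.

The centered small parts are bounded by $2\sigma p^{1/4}$. By Lemma 3, applied given $\mathcal F$, they contribute at most $30\sigma\sqrt{|U|}\,p^{-1/4}$ to $\operatorname{avg}_v\mathbb E|\Delta_v|$. The centered large parts are orthogonal, and each has second moment at most $\sigma^2p^{-1/2}$. Hence

$$\operatorname{avg}_v\mathbb E|\Delta_v|\le31\,\sigma\sqrt{|U|}\,p^{-1/4}.$$

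By Jensen's inequality, conditional independence and the Cauchy–Schwarz inequality,

$$\mathbb E\Delta_v^4\le\mathbb E\big(\Psi-\mathbb E[\Psi|\mathcal F]\big)^4\le3|U|^2(2\sigma)^4.$$

Hölder's inequality bounds a second moment by the first absolute moment to the power $2/3$ times the fourth moment to the power $1/3$. Since $31^{2/3}48^{1/3}<36$, this proves (3). ∎

## V. Estimator Efficiency and Network Topology

We now show that the constant in Theorem 1 is optimal.

*Theorem 3:* Suppose that Assumptions (A) and (GI) hold, and let $1\le\lambda<3$. There is $c>0$ for which the following holds for infinitely many $n$. There exist a bidirectional network of $n$ agents with maximum degree three, an assignment of types, a time $t\in[n^c,n]$, and a set $V$ of at least $n^c$ agents such that, under every protocol with at most $n^c$ bits per message through period $\lambda t$,

$$R_i(\lambda t)\ge n^c\,R_i^*(t) \tag{4}$$

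for all but a fraction $n^{-c}$ of the agents $i\in V$. If some type is uninformative, $V$ can be chosen to contain all but a fraction $n^{-c}$ of all agents.

One module is not enough for this, because information can travel backward and bypass its relays. We therefore superimpose many modules, with their relays at different distances from the sources. Bypassing all of them takes almost three times as long as a direct trip.

*The network.* Choose $L$ with $3L\ge\lambda(L+2)$. Define $a_L,\dots,a_1$, in this order, by

$$a_k=64+24L+24\sum_{h>k}a_h. \tag{5}$$

Let $p$ be a large prime. Take $L$ modules of dimensions $a_1,\dots,a_L$, with item sets $U_1,\dots,U_L$. In each module, a *left edge* is a pair $(u,g)$ with $u\in S_g$. A *right edge* is a pair $(v,\mu)$, and its relay is the relay $g_\mu$ of $v$.

We first form a multigraph with levels $0,\dots,L+1$. For $0\le k\le L$, a *link* between levels $k$ and $k+1$ is an $L$-tuple. Its coordinate $h$ is a right edge of module $h$ if $h\le k$, and a left edge of module $h$ otherwise. Its endpoints are as follows.

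- If $k=0$, the left endpoint is the tuple of items $(u_1,\dots,u_L)$, called a *source*. Otherwise it is the link's tuple with coordinate $k$ replaced by its relay.
- If $k=L$, the right endpoint is the tuple of receivers $(v_1,\dots,v_L)$, called a *sink*. Otherwise it is the link's tuple with coordinate $k+1$ replaced by its relay.

Thus coordinate $h$ has an item label at levels below $h$, a relay label at levels $1,\dots,L$, and a receiver label at levels above $h$. A label present at both ends of a link has the same value at both.

Next, replace each link by a path of $\Lambda=\lceil\sqrt p\rceil$ edges. Replace each source and each sink by a balanced binary tree. Replace every other node by two balanced binary trees, one for its left links and one for its right links, and join their roots by a single edge, the *gate*. Attach the paths at distinct leaves.

All sink trees have the same size. Choose the trees other than the source trees to have size polynomial in $p$, and let $n_1$ be the number of agents outside the source trees. These agents have arbitrary types. Each source tree consists of $W=pn_1$ agents of each type. The network is connected and has maximum degree three. Moreover, $p\le n\le p^{O(1)}$ and every tree has diameter $O(\log p)$, with constants depending on $L$ and $q$.

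*The cut.* Fix a sink $v=(v_1,\dots,v_L)$. A *$(v,k)$-gate* is the gate of a level-$k$ node whose receiver labels are $v_1,\dots,v_{k-1}$ and whose $k$th coordinate is a relay of $v_k$. A *$(v,k)$-message* is a message that crosses such a gate from left to right in a period before $3k\Lambda$.

A *walk* stays in place or moves along one edge in each period. When it moves, it *uses* the message sent along that edge in that period.

*Lemma 4:* Consider a walk that starts in the tree of the source $(u_1,\dots,u_L)$.

(a) If it ends in the tree of $v$ by time $3L\Lambda$, then it uses a $(v,k)$-message for some $k$.

(b) Suppose that its last step uses a $(v,m)$-message, and that it uses no $(v,k)$-message with $k<m$. Let $g$ be the $m$th coordinate of its final node. Then $u_m\in S_g$, and the item labels of that node are $u_{m+1},\dots,u_L$.

*Proof of Theorem 3:* Put $t=(L+2)\Lambda$ and $T=3L\Lambda$, so that $\lambda t\le T\le p$ for large $p$. Let $Q=\prod_h|U_h|$ be the number of sources. Fix a protocol with at most $p$ bits per message. If necessary, silence it after period $\lambda t$, which does not change $R_i(\lambda t)$. Below, $K$ denotes constants that depend only on $L$ and the observation model.

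*Step 1: What a sink can know.* Let $\mathcal F_0$ be generated by the seed and by the signals observed outside the source trees through time $T$. Let $\mathcal F_k$ be generated by $\mathcal F_{k-1}$ and the $(v,k)$-messages. It depends on $v$ only through $v_1,\dots,v_k$.

A signal can influence a later message only along a walk. By Lemma 4(a), the history at time $T$ of every agent in the tree of $v$ is therefore $\mathcal F_L$-measurable.

Fix $k$ and $v_1,\dots,v_{k-1}$. For $u\in U_k$ and $\beta\in\prod_{h>k}U_h$, let $X_{u,\beta}$ collect the signals, through time $T$, of all sources whose last coordinates are $(u,\beta)$. For each relay $g$ of module $k$, consider the level-$k$ nodes with receiver labels $v_1,\dots,v_{k-1}$, $k$th coordinate $g$ and item labels $\beta$. Let $Z_{g,\beta}$ collect the rightward messages on their gates before period $3k\Lambda$. The $(v,k)$-messages are exactly those in the $Z_{g,\beta}$ for which $g$ is a relay of $v_k$.

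Every $g$ is a relay of some receiver. Lemma 4(b) thus shows that $Z_{g,\beta}$ is determined by $\mathcal F_{k-1}$ and $(X_{u,\beta})_{u\in S_g}$. It involves $p^{3(k-1)+3\sum_{h>k}a_h}$ gates, so it takes at most $e^{b_k}$ values, where

$$b_k=p^{\,2+3L+3\sum_{h>k}a_h}.$$

For large $p$, (5) gives $\lfloor p^{1/3}\rfloor^{a_k}\ge p^{a_k/4}=p^{12}b_k^2$. Hence (2) holds.

The blocks $X_{u,\beta}$ are independent given $\mathcal F_{k-1}$. This is clear for $k=1$. If it holds for $k$, then given $\mathcal F_{k-1}$, each $(v,k)$-message depends on only one of the groups $(X_{u,\beta})_{u\in U_k}$. These groups therefore remain independent given $\mathcal F_k$, and they are the blocks for $k+1$.

*Step 2: Fisher information.* Fix $\theta$. Let $\Psi$ be the derivative, with respect to $\theta_1$, of the log-likelihood of all source signals through time $T$. Write $\Psi=\sum_{u,\beta}\psi_{u,\beta}$ according to the blocks at level $k$.

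Each $\psi_{u,\beta}$ is a sum of $m_k=qWT\prod_{h<k}|U_h|$ independent, centered and uniformly bounded terms. Thus $\mathbb E\psi_{u,\beta}^4\le Km_k^2$. Apply Theorem 2 for each $\beta$, averaging over $v_k$. Given $\mathcal F_{k-1}$, the contributions of different $\beta$ are independent and centered, so

$$\operatorname{avg}_v\mathbb E\big(\mathbb E[\Psi|\mathcal F_k]-\mathbb E[\Psi|\mathcal F_{k-1}]\big)^2\le K\,TWQ\,p^{-1/6}.$$

Let $J_v(\theta)$ be the Fisher information about $\theta_1$ in $\mathcal F_L$. It is the second moment of the conditional expectation of the full score. We have $\mathbb E[\Psi|\mathcal F_0]=0$, and the signals outside the source trees contribute at most $Kn_1T=KWT/p$. Adding the orthogonal martingale increments gives, uniformly in $\theta$,

$$\operatorname{avg}_vJ_v(\theta)\le K\,TWQ\,p^{-1/6}. \tag{6}$$

*Step 3: The risk of the protocol.* Fix a smooth prior density $\pi$ with compact support in the interior of $\Theta$ and with $K_0=\int(\partial_1\pi)^2/\pi<\infty$. The van Trees inequality [18] states that every estimator based on $\mathcal F_L$ satisfies

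$$\int\mathbb E_\theta(\hat\theta_1-\theta_1)^2\,\pi(\theta)\,d\theta\ge\Big(K_0+\int J_v(\theta)\,\pi(\theta)\,d\theta\Big)^{-1}.$$

Integrate (6) against $\pi$ and apply Markov's inequality over $v$. For all but a fraction $p^{-1/12}$ of the sinks, every agent $i$ in the sink's tree has

$$R_i(T)\ge\frac{p^{1/12}}{K\,TWQ}. \tag{7}$$

*Step 4: The flooding risk.* Suppose that for each $h$, the item $u_h$ is seen by a relay of $v_h$. Then a path of $L+1$ links joins the source $u$ to the sink $v$. On average over $v$, the fraction of sources for which this fails is at most $L/p^2$.

Hence all but a fraction $2L/p^2$ of the sinks are joined in this way to at least $Q/2$ sources. The distances between the corresponding agents are at most $(L+1)\Lambda+O(\log p)\le t-\Lambda/2$. Every agent in such a sink has at least $\Lambda WQ/4$ signals of each type in its cone at time $t$.

By Assumptions (A) and (GI), $\theta\mapsto(\ell_y(\cdot|\theta))_y$ is an injective immersion on a compact convex set, so its inverse is Lipschitz. A least-squares fit to the empirical frequencies therefore gives

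$$R_i^*(t)\le\frac{K}{\Lambda WQ}. \tag{8}$$

Let $V$ consist of the agents in the sink trees. Since $R_i(\lambda t)\ge R_i(T)$ and $n\le p^{O(1)}$, inequalities (7) and (8) yield (4) for small enough $c$.

Finally, suppose that some type is uninformative. Keeping $W$ fixed, enlarge each sink tree by $p$ times the original population, using only agents of that type, and keep it balanced. Their scores vanish, so all of the estimates above still hold. The set $V$ now contains all but a fraction $1/p$ of the agents. ∎

Theorem 3 is compatible with the long-run efficiency established in [1]. On a fixed network, gathering histograms along a spanning tree and broadcasting them costs an additive delay of twice the diameter, which eventually becomes negligible. Theorems 1 and 3 describe the best guarantee that holds uniformly over networks and times.

Without bidirectional links, there is no such guarantee.

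*Theorem 4:* Suppose that Assumptions (A) and (GI) hold. There is $c>0$ such that, for infinitely many $n$, there exist a strongly connected network of $n$ agents with maximum degree three, an assignment of types and a time $t\le n$ with the following property. Under every protocol with at most $n^c$ bits per message through period $n^ct$, some agent has

$$R_i(n^ct)\ge n^c\,R_i^*(t).$$

*Proof:* Take the construction with $L=1$. Orient the paths that replace links from left to right, and keep the trees and gates bidirectional. Add two bidirectional binary trees, the first with an incoming edge from every sink tree and the second with an outgoing edge to every source tree. Join the first to the second by a directed path of length $p$. Make all new attachments at spare leaves, and count the new agents in $n_1$. The resulting network is strongly connected.

Put $t=3\Lambda$ and $T=\lfloor p^{1/24}\rfloor\Lambda<p$. No walk from a source can traverse the return path by time $T$. Until then, every walk from a source to the gate of relay $g$ starts in $S_g$. Likewise, every walk from a source to sink $v$ crosses the gate of a relay of $v$.

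These two facts replace Lemma 4, with all periods through $T$ now included in the cut. Steps 1–4 apply as before and give $R_i(T)\ge p^{1/24}R_i^*(t)/K$ for most sink agents. Choosing $c$ small enough gives $n^ct\le T$ and completes the proof. ∎

## VI. Conclusions

We compared short-message protocols with flooding at finite times, for finitely many types of finite-valued sensors. On known bidirectional networks, the worst case has a sharp threshold. A slowdown above three removes all loss of accuracy, while any slowdown below three can leave a polynomial loss. On directed networks, the necessary slowdown can itself be polynomial. Double counting is therefore a limit on every protocol with short messages, however it is designed.

The networks in the lower bounds are specially constructed, and the exponent $c$ is small and not optimized. The bounds concern messages of finitely many bits. We have not determined the best slowdown when the agents do not know the network.

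## Appendix: Omitted Proofs

*Proof of Lemma 1:* Scan the agents in decreasing order of $N^y_{i,r}$. Make an agent a *center* if its ball of radius $r-1$ is disjoint from the balls of all earlier centers. Every agent $i$ is then within distance $2r-2$ of a center $j$ with $N^y_{j,r}\ge N^y_{i,r}$.

In each center's ball, take a shortest-path tree. An agent at depth $h\ge1$ sends one histogram to its parent in period $r-h+1$. This is the sum of its children's histograms and, if the agent has type $y$, the histogram of its own first $r-h$ signals. The balls are disjoint, so no edge carries two histograms. At time $r$, each center holds the histogram of all type-$y$ signals in its cone.

For the next $2r-2$ periods, every agent forwards the histogram with the largest total that it holds, breaking ties without regard to the signal values. The totals are nonrandom, so the set of signals behind each final histogram is nonrandom. Its size at agent $i$ is at least $N^y_{i,r}$. ∎

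*Proof of Lemma 2:* By independence, $\iota(x,O)=I(Z,X_{O\setminus\{x\}};X_x)$, which is nondecreasing in $O$.

There are $p^{a+1}$ affine maps. A pair $(x,\xi)$ with $x\in O_\xi$ is determined by $x$ and the linear part $w\in\mathbb F_p^a$ of $\xi$. Give this pair the color

$$\big(z,\ \langle z,x\rangle+\|x\|^2\big)\in\mathbb F_p^{a+1},\qquad\text{where } z=w-2x.$$

Within one color, $x$ determines $\xi$. If $(x,\xi)$ and $(x',\xi')$ are distinct pairs of the same color, then

$$\xi(x')=\langle z+2x,\,x'-x\rangle=-\|x-x'\|^2\pmod p.$$

This is nonzero, since $0<\|x-x'\|^2<p$ as an integer.

Let $(x_1,\xi_1),\dots,(x_m,\xi_m)$ be the pairs of one color, and put $Y=A\setminus\{x_1,\dots,x_m\}$. We have shown that $O_{\xi_j}\setminus\{x_j\}\subseteq Y$. By monotonicity and the chain rule,

$$\sum_j\iota(x_j,O_{\xi_j})\le\sum_jI\big(Z;X_{x_j}\,\big|\,X_Y,X_{x_1},\dots,X_{x_{j-1}}\big)\le b.$$

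Sum over the $p^{a+1}$ colors and divide by the number of affine maps. ∎

*Proof of Lemma 3:* We begin with a resampling inequality in the setting of Lemma 2. Let $f$ be the conditional law of $Z$ given $X_O$. For $x\in O$, let $f^x$ be the same function evaluated after replacing $X_x$ by an independent copy. Given $X_{O\setminus\{x\}}$, the laws $f$ and $f^x$ are i.i.d. with some mean $\bar f$. Relative entropy dominates $\|\sqrt f-\sqrt{\bar f}\|_2^2$, so

$$\mathbb E\|\sqrt{f^x}-\sqrt f\|_2^2\le2\,\mathbb E\|\sqrt f-\sqrt{\bar f}\|_2^2\le2\,\iota(x,O). \tag{9}$$

Since $\|f^x-f\|_1\le2\|\sqrt{f^x}-\sqrt f\|_2$, we also have

$$\mathbb E\|f^x-f\|_1^2\le8\,\iota(x,O). \tag{10}$$

Now fix $v=(g,\xi,\zeta)$. Abbreviate $Z_{g_\mu}$ to $Z_\mu$, and index the variables seen by $g_\mu$ by $x\in A$. Let $\iota_\mu$ be the corresponding quantity from Lemma 2. Let $\phi(Z_v)$ be the sign of $\mathbb E[\Psi|Z_v]$, with $\phi=0$ on message vectors of probability zero. We must bound $\operatorname{avg}_v\mathbb E[\phi(Z_v)\Psi]$.

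For $u=(x,g_\mu(x))$, let $X'$ be an independent copy of $X_u$. Form $Z_v^{\mu,x}$ from $Z_v$ by recomputing *only its entry $\mu$*, with $X'$ in place of $X_u$. Define

$$D_{\mu,x}=\mathbb E\big[\psi_u(X')\,\phi(Z_v^{\mu,x})\big].$$

If $x\notin C$, no other entry depends on $X_u$, so $D_{\mu,x}=\mathbb E[\psi_u\phi(Z_v)]$. For $x\in C$, put $D_x=\mathbb E[\psi_{(x,g(x))}\phi(Z_v)]$. Items seen by no relay of $v$ contribute nothing. Therefore

$$\mathbb E[\phi(Z_v)\Psi]=p^2\sum_{x\in C}D_x+(p^2-1)\sum_{x\in C}\Big(\sum_\mu D_{\mu,x}-D_x\Big)+\sum_\mu\sum_{x\in A}\big(1-p^2\mathbf 1_C(x)\big)D_{\mu,x}. \tag{11}$$

We bound the three terms in turn. For each fixed $\mu$, the triple $(g_\mu,\xi,\zeta)$ is uniformly distributed when $v$ is.

*First term.* By independence, $|\sum_{x\in C}D_x|\le\sigma\sqrt{|C|}$. Since $\operatorname{avg}_v|C|=M/p^2$, the average of the first term is at most $\sigma p\sqrt M$.

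*Second term.* Fix $x\in C$, with item $u=(x,g(x))$. Given the core variables, the messages $Z_\mu$ are independent, with laws $f_\mu$. Let $f'_\mu$ be these laws after $X_u$ is replaced by one common copy $X'$, and put $\delta_\mu=\|f'_\mu-f_\mu\|_1$. Because $\mathbb E\psi_u(X')=0$,

$$D_x-\sum_\mu D_{\mu,x}=\mathbb E\big[\psi_u(X')\langle\phi,\Gamma\rangle\big],$$

where

$$\Gamma=\bigotimes_\mu f'_\mu-\bigotimes_\mu f_\mu-\sum_\mu(f'_\mu-f_\mu)\otimes\bigotimes_{\nu\ne\mu}f_\nu.$$

Order the indices and telescope the difference of the two products. In the term for $\mu$, it then remains to replace $f'_\nu$ by $f_\nu$ for $\nu<\mu$. Hence

$$\|\Gamma\|_1\le\sum_{\nu<\mu}\delta_\nu\delta_\mu\le\frac{p^3}{2}\sum_\mu\delta_\mu^2.$$

By (10), $|D_x-\sum_\mu D_{\mu,x}|\le4\sigma p^3\sum_\mu\iota_\mu(x,C)$. Given $g_\mu$ and $\xi$, each point of $O_\xi$ lies in $C$ with probability $1/p$. Lemma 2 therefore gives

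$$\operatorname{avg}_v\sum_{x\in C}\iota_\mu(x,C)\le b/p.$$

The average of the second term is thus at most $4\sigma p^7b$.

*Third term.* For $\alpha\in\mathbb F_p$, put $(\xi_\alpha,\zeta_\alpha)=(\xi+\alpha\zeta,\zeta)$. Also put $(\xi_\infty,\zeta_\infty)=(\zeta,\xi)$. Each of these $p+1$ pairs is uniformly distributed. At a point outside $C$, exactly one $\xi_\alpha$ vanishes, and its partner $\zeta_\alpha$ does not. At a point of $C$, they all vanish. Consequently,

$$1-p^2\mathbf 1_C(x)=\sum_\alpha\mathbf 1\{\xi_\alpha(x)=0\}\,\big(1-p\,\mathbf 1\{\zeta_\alpha(x)=0\}\big). \tag{12}$$

Fix $\mu$ and $\alpha$. Put $O=O_{\xi_\alpha}\supseteq C$ and $e_x=1-p\,\mathbf 1\{\zeta_\alpha(x)=0\}$. Let $f$ be the law of $Z_\mu$ given its variables indexed by $O$. For $x\in O$ and $u=(x,g_\mu(x))$, define

$$\eta_x(z)=\mathbb E'\big[\psi_u(X')\,(f^x(z)-f(z))\big],\qquad h_x(z)=\mathbb E'\big(\sqrt{f^x(z)}-\sqrt{f(z)}\big)^2,$$

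where $\mathbb E'$ integrates over the copy $X'$ only. Let $\bar\phi(z)$ be the expectation of $\phi$ given the core variables, with entry $\mu$ set to $z$. Since $O$ contains the core, $D_{\mu,x}=\mathbb E\sum_z\bar\phi(z)\eta_x(z)$. As $|\bar\phi|\le1$,

$$\Big|\sum_{x\in O}e_xD_{\mu,x}\Big|\le\mathbb E\sum_z\Big|\sum_{x\in O}e_x\eta_x(z)\Big|. \tag{13}$$

The functions $\eta_x$ depend on $v$ only through $(g_\mu,\xi_\alpha)$. Given this pair, the $e_x$ are centered and pairwise independent, with variance $p-1$. The average of (13) over $\zeta_\alpha$ is therefore at most

$$\sqrt p\ \mathbb E\sum_z\Big(\sum_{x\in O}\eta_x(z)^2\Big)^{1/2}.$$

Pointwise, $|f^x-f|\le2\sqrt f\,|\sqrt{f^x}-\sqrt f|+(\sqrt{f^x}-\sqrt f)^2$. Thus $|\eta_x|\le\sigma(2\sqrt{fh_x}+h_x)$, and

$$\Big(\sum_x\eta_x^2\Big)^{1/2}\le\sigma\Big(2\sqrt{f\textstyle\sum_xh_x}+\sum_xh_x\Big)\le\sigma\Big(f+2\sum_xh_x\Big).$$

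By (9) and Lemma 2, the average of (13) over $v$ is at most $\sigma\sqrt p\,(1+4b)$. Summing over $\mu$ and $\alpha$ as in (12), the average of the third term is at most

$$\sigma p^3(p+1)\sqrt p\,(1+4b)\le10\,\sigma p^7b.$$

Finally, (2) gives $p^7b\le p\sqrt M$, and $p\sqrt M=\sqrt{|U|/p}$. Adding the three bounds proves the lemma. ∎

*Proof of Lemma 4:* A walk visits a level when it is in one of that level's trees. Moving between consecutive levels takes at least $\Lambda$ periods.

Both parts use one observation. Suppose that the walk first reaches level $m'$ at time $\tau$, and that the lowest level it visits from then on is $k+1$, where $k\ge1$. Suppose also that its final node has receiver labels $v_1,\dots,v_k$ in the first $k$ coordinates. We claim that the walk crosses a $(v,k)$-gate rightward by time $\tau-(m'-k)\Lambda$.

To see this, take its last rightward crossing of a level-$k$ gate before $\tau$. The time bound is immediate. The walk never again visits a level below $k$, so the receiver labels of this gate are $v_1,\dots,v_{k-1}$. Between the crossing and time $\tau$, it passes through no source or sink, so the relay label in coordinate $k$ stays fixed. On the link by which it reaches level $m'$, the receiver label in coordinate $k$ is $v_k$, because the walk stays above level $k$ afterward. The $k$th coordinate of the gate is therefore a relay of $v_k$, as claimed.

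For (a), take $m'=L+1$ and define $\tau$ and $k$ as above, allowing $k\le0$ for the moment. The walk ends at level $L+1$, so

$$\tau+2(L-k)\Lambda\le3L\Lambda.$$

Since $\tau\ge(L+1)\Lambda$, this forces $k\ge1$. The observation gives a crossing by time $(3k-1)\Lambda$, which uses a $(v,k)$-message.

For (b), suppose first that the walk reaches level $m+1$, and take $m'=m+1$. The walk ends at level $m$ before time $3m\Lambda$. Hence $k<m$ and

$$\tau+(2m-2k-1)\Lambda<3m\Lambda.$$

Since $\tau\ge(m+1)\Lambda$, again $k\ge1$. The observation gives a crossing before time $3k\Lambda$. This uses a $(v,k)$-message with $k<m$, contrary to assumption.

The walk thus stays at levels at most $m$, and its item labels in coordinates $h>m$ never change. When it first reaches level $m$, the relay in coordinate $m$ sees $u_m$. That relay label can change only at level $0$. A trip from level $0$ to level $m$, back to $0$, and again to $m$ takes at least $3m\Lambda$ periods, which is too long. Hence $u_m\in S_g$. ∎
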